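# Collaboration Without Removal in Participant-Centric Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contribution-aware federated learning (CAFL), a participant receives the trained model only if its batchsize reaches a common threshold. Huang et al. showed that this game may have no pure Nash equilibrium, and restored equilibrium by removing participants who wish to join. We prove that removal is never needed. For every threshold $t$ and every equilibrium obtainable by removal, some threshold in $(t/2,t]$ gives the full game a coalition-proof equilibrium with at least as much data and at least as much utility for every participant. The factor $1/2$ is optimal. The result extends to heterogeneous concave valuations and convex costs, where the optimal factor is $1-\alpha$ for valuations of elasticity at most $\alpha$. In the original model with $K$ participants, we compute the threshold and the equilibrium exactly in $O(K\log K)$ operations. With equal unit costs and data sizes, a single threshold loses at most factors $H_K^2$ in data and $H_K$ in total utility against any individually rational outcome, where $H_K$ is the harmonic number. The first bound is exactly tight and the second is asymptotically tight.

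## 1 Introduction

Federated learning (FL) lets data owners train a common model without pooling their raw data. In participant-centric FL nobody is paid, and the model is the only reward. If everyone receives it unconditionally, most participants may leave the training to others.

Huang et al. [1] address this with the CAFL game, in which access to the model requires a minimum batchsize $t$. The rule is simple, but it can destroy equilibrium. When a marginal participant joins, a large contributor cuts back, and the marginal participant then prefers to leave.

The solution in [1, Theorem 7] removes such participants one at a time and ends with an equilibrium among those who remain. It takes $O(K^2\log(M/\epsilon)+K^2\log K)$ operations, where $M$ is the largest data size and $\epsilon$ is a search accuracy. The removed participants must be barred even if they offer the required batchsize, so the outcome need not be an equilibrium of the announced game. Other money-free mechanisms [2], [3] change the rule by tailoring what each participant receives. To our knowledge, three questions about the common threshold remain open.

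The first concerns stability. *Can the full game be brought to equilibrium without barring anyone and without making anyone worse off?*

The second concerns the size of the repair. *How far must the threshold move, and how quickly can the new one be found?*

The third concerns efficiency, which [1] studies by simulation. *How much does one common threshold lose against an arbitrary money-free mechanism?*

Our contributions are as follows.

- *Equilibrium without removal.* Every equilibrium obtained by removal at threshold $t$ is weakly Pareto dominated by a coalition-proof equilibrium of the full game at a threshold in $((1-\alpha)t,t]$ (Theorem 1). In the model of [1] one can take $\alpha=1/2$. The interval cannot be shortened (Theorem 2).

- *Exact algorithms.* In the model of [1], this equilibrium is computed in $O(K\log K)$ operations with no accuracy parameter (Theorem 3). The maximum total utility over all thresholds and all removals is attained without removal, and is found from $O(K^2)$ scalar concave problems (Theorem 4).

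- *Efficiency guarantees.* We bound the loss in data and total utility against every individually rational outcome (Theorem 5). We give matching lower bounds for equal unit costs and data sizes (Theorem 6).

Section 2 gives the model. Section 3 studies an auxiliary game, which Section 4 uses to obtain the main theorem. Sections 5 and 6 treat algorithms and performance. Section 7 reviews related work and Section 8 concludes. All proofs are in the appendices.

## 2 System Model

### 2.1 Participant Utility Function

Let $\mathcal K=\{1,\dots,K\}$. Participant $k$ holds $M_k>0$ samples and chooses a batchsize $x_k\in[0,M_k]$. As in the games of [1], batchsizes and thresholds are real numbers. The global batchsize is $\|x\|=\sum_k x_k$. A participant who receives the model has utility

$$U_k(x)=v_k(\|x\|)-c_k(x_k).\tag{1}$$

**Assumption 1.** Each valuation $v_k$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, and differentiable on $(0,\infty)$. Each cost $c_k$ is differentiable, strictly increasing and convex on $[0,\infty)$. Also $v_k(0)=c_k(0)=0$.

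The right derivative $v_k'(0)$ may be infinite. The setting of [1], which we call the **logarithmic model**, is

$$v_k(B)=\theta_k g(B),\qquad g(B)=\ln(1+\sqrt B),\qquad c_k(x_k)=A_kx_k .$$

The optimal CPU frequency does not depend on the other participants [1, Proposition 1] and is absorbed in the unit cost $A_k$. In this model we follow [1] in taking the ratios $r_k=\theta_k/A_k$ to be distinct, with $r_1>\dots>r_K$.

Given a threshold $t>0$, an **elasticity bound** is a number $\alpha\in(0,1)$ with

$$Bv_k'(B)\le\alpha\,v_k(B)\qquad\text{for all }k\text{ and all }B\in\Big[t,\sum_jM_j\Big].\tag{2}$$

One always exists, by strict concavity and compactness. In the logarithmic model $\alpha=1/2$ works for every $t$, because $\ln(1+u)\ge u/(1+u)$.

### 2.2 Game Formulation and Solution Concepts

Let $\bar t=\min_kM_k$ and $0<t\le\bar t$.

**Game 1 (CAFL game with threshold $t$ [1]).**
- *Players*: the set $\mathcal K$.
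- *Strategies*: $x_k\in\{0\}\cup[t,M_k]$.
- *Utilities*: (1) if $x_k\ge t$, and $0$ if $x_k=0$.

We call this the full game, and call $k$ a contributor if $x_k>0$. All equilibria in this paper are pure.

**Definition 1.** A profile is a **refined equilibrium** at $t$ if no contributor has a profitable deviation.

These are exactly the profiles that become Nash equilibria after some participants are removed. In particular, they include the solution of [1, Theorem 7].

**Definition 2.** A Nash equilibrium is **strongly coalition-proof** if no nonempty coalition can change its strategies so that each of its members is strictly better off and plays a best response in the new profile.

This notion, from [4], strengthens the coalition-proofness of [5].

## 3 Committed FL Game

### 3.1 Game Formulation

We first fix the set of contributors. Let $\emptyset\ne S\subseteq\mathcal K$ and $0\le s\le\bar t$.

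**Game 2 (Committed game $G(S,s)$).**
- *Players*: the members of $S$. All others, the outsiders, contribute $0$.
- *Strategies*: $x_k\in[s,M_k]$.
- *Utilities*: (1).

### 3.2 Nash Equilibrium in the Committed Game

**Proposition 1.**

*(a) $G(S,s)$ has an equilibrium. All its equilibria have the same global batchsize $B(S,s)$, which is continuous in $s$.*

*(b) $B(S,s)/s$ is nonincreasing in $s>0$.*

*(c) For $s>0$, a member $k$ has nonnegative equilibrium utility if and only if $v_k(B(S,s))\ge c_k(s)$.*

The next proposition says that spreading the compulsory amount $|S|s$ over more participants harms no existing member.

**Proposition 2.** *Let $S\subseteq S'$, $s'\le s$ and $|S'|s'\ge|S|s$. For every equilibrium $x$ of $G(S,s)$ there is an equilibrium $x'$ of $G(S',s')$ with $\|x'\|\ge\|x\|$ and $x_k'\le x_k$ for all $k\in S$.*

**Definition 3.** Let $s>0$. A participant $k$, whether a member or not, is **content** at $(S,s)$ if $v_k(B(S,s))\ge c_k(s)$. It is **passive** at $(S,s)$ if $v_k'(B(S,s))\le c_k'(s)$. The set $S$ is **viable** at $s$ if all its members are content.

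Thus a content participant finds the model worth the minimum contribution, and a passive one has no wish to exceed the minimum.

**Proposition 3.**

*(a) A content participant stays content when $S$ grows or $s$ decreases to a positive value. A passive participant stays passive when $S$ grows.*

*(b) If $v_k'(B(S,s))\ge c_k'(s)$, then $k$ is content.*

*(c) If $N$ is a set of passive outsiders, then $B(S\cup N,s)\le B(S,s)+|N|s$.*

Propositions 1–3 are proved in Appendix A. By Proposition 1(c), the nonzero refined equilibria at $t$ are the equilibria of $G(S,t)$ with $S$ viable. By Proposition 3(a), a union of viable sets is viable. So if any set is viable at $t$, there is a largest one.

## 4 Contribution-Aware FL Game Without Removal

### 4.1 Admitting Participants

Fix $t$ and an elasticity bound $\alpha$. In this subsection, suppose that some set is viable at $t$. Let $S_0$ be the largest one and $B_0=B(S_0,t)$.

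When outsiders wish to join, we admit them and lower the threshold so that they wish to stay. This may attract further outsiders, so the difficulty is to control the cumulative decrease. For $S\supseteq S_0$ and $0<s\le t$, define

$$\Psi(S,s)=\frac{(1-\alpha)B_0+\alpha B(S,s)}{s}-\alpha|S|,\qquad \Psi_0=\Psi(S_0,t).\tag{3}$$

By Proposition 1, $\Psi(S,s)$ is continuous and strictly decreasing in $s$, and tends to infinity as $s\to0$. We will admit participants while keeping $\Psi$ constant.

**Definition 4.** The pair $(S,s)$ is **balanced** if $\Psi(S,s)=\Psi_0$. It is **settled** if it is balanced, all members are content, and all outsiders are passive. A nonempty set $N$ of outsiders is **eager** if

$$v_j\big(B(S,s)+|N|s\big)\ge c_j(s)\qquad\text{for all }j\in N .$$

**Proposition 4.**

*(a) If $\Psi(S,s)\le\Psi_0$, then $s>(1-\alpha)t$.*

*(b) If $(S,s)$ is balanced, then $|S|s\ge|S_0|t$ and $B(S,s)\ge B_0$.*

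*(c) Let $(S,s)$ and $(S',s')$ be balanced, with $S\subseteq S'$ and $s'\le s$. Then every $j$ with $v_j\big(B(S,s)+|S'\setminus S|\,s\big)\ge c_j(s)$ is content at $(S',s')$.*

The proof is in Appendix B.1. Part (c) explains the choice of $\Psi$. An entrant expects the others to keep their batchsizes, whereas they may in fact cut back. Holding $\Psi$ constant lowers the threshold enough to compensate for this.

**Proposition 5.** *If $(S,s)$ is settled and $N$ is eager, then there is a settled pair $(S',s')$ with $S'\supseteq S\cup N$.*

The proof is in Appendix B.2.

### 4.2 Nash Equilibrium of the Full Game

**Theorem 1.** *Suppose Assumption 1 holds. Let $0<t\le\bar t$, let $\alpha$ be an elasticity bound, and let $x$ be any refined equilibrium at $t$. Then for some threshold*

$$t^*\in\big((1-\alpha)t,\ t\big]$$

*the full game has a Nash equilibrium $x^*$ with the following properties.*

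- *Property 1: $\|x^*\|\ge\|x\|$, and $t^*\le x_k^*\le x_k$ for every contributor $k$ of $x$.*
- *Property 2: Every participant has at least as much utility in $x^*$ as in $x$. If $x\neq0$ and $x$ is not an equilibrium of the full game at $t$, some participant has strictly more.*
- *Property 3: Every non-contributor strictly prefers to stay out, and $x^*$ is strongly coalition-proof.*

*In the logarithmic model one can take $t^*\in(t/2,t]$.*

The proof is in Appendix B.3. The zero profile is always a refined equilibrium, so the interval always contains a threshold with an equilibrium. The bound does not depend on $K$. By Property 3, the result also holds under the convention of [1] that an indifferent participant joins.

### 4.3 Optimality of the Threshold Interval

**Theorem 2.** *Let $g$ be any valuation satisfying Assumption 1, let $b>0$, and let $0<a<bg'(b)/g(b)$. For all large $K$ there is an instance with $v_k=\theta_kg$, $c_k(x_k)=x_k$ and equal data sizes, together with a threshold $t\le\bar t$, such that the full game has no Nash equilibrium at any threshold in $\big((1-a+a/K)t,\ t\big]$.*

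The proof is in Appendix B.4. Taking $g(B)=B^\alpha$ shows that $1-\alpha$ cannot be replaced by a larger constant in Theorem 1. For $g(B)=\ln(1+\sqrt B)$, the ratio $bg'(b)/g(b)$ tends to $1/2$ as $b\to0$. Hence $1/2$ is optimal in the logarithmic model, even if Properties 1–3 are dropped.

## 5 Algorithm Design and Implementation

Sections 5 and 6 concern the logarithmic model. Arithmetic operations, comparisons, square roots and logarithms have unit cost.

### 5.1 Algorithm Design

Write $[j]=\{1,\dots,j\}$ and $P_i=\sum_{k\le i}M_k$. As in [1], let

$$\beta_k=\Big(\sqrt{\tfrac14+\tfrac{r_k}{2}}-\tfrac12\Big)^2,$$

which solves $r_kg'(\beta_k)=1$. Put $\beta_0=\infty$.

The game $G([j],s)$ has the critical-participant structure identified in [1]. Let $L_i(s)=P_i+(j-i)s$, and let $i$ be the largest index in $\{0,\dots,j\}$ with $L_i(s)\le\beta_i$. The unique equilibrium $x^j(s)$ is

$$x^j_k(s)=\begin{cases}M_k,&k\le i,\\ s+\max\{0,\ \beta_{i+1}-L_i(s)\},&k=i+1\le j,\\ s,&i+1<k\le j,\end{cases}\tag{4}$$

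and its global batchsize is

$$B([j],s)=\max_{0\le i\le j}\min\{\beta_i,\ L_i(s)\}.\tag{5}$$

**Algorithm 1: CAFL equilibrium without removal**

*Input:* the participants and a threshold $t\in(0,\bar t\,]$.

1. Sort the participants by $r_k$ and compute all $\beta_k$ and $P_i$.
2. Let $m$ be the largest $j$ with $r_j\,g(B([j],t))\ge t$. If there is none, return $t$ and the zero profile.
3. Set $B_0=B([m],t)$. For $j=m,\dots,K$ compute
$$s_j=\max_{0\le i\le j}\ \min\left\{t,\ \frac{B_0+P_i}{2B_0/t+i-m},\ \frac{B_0+\beta_i}{2B_0/t+j-m}\right\}.\tag{6}$$
4. Let $n$ be the largest $j\ge m$ with $r_j\,g(B([j],s_j))\ge s_j$.
5. Return $t^*=s_n$ and $x^*=x^n(s_n)$.

**Theorem 3.** *Algorithm 1 can be implemented in $O(K\log K)$ operations. Its output satisfies Theorem 1 with $\alpha=1/2$, simultaneously for all refined equilibria at $t$.*

The proof, including (4) and (5), is in Appendix C.1. If the threshold must stay at $t$, Steps 1 and 2 already give a refined equilibrium $x^m(t)$ that weakly dominates all others, by Proposition 2. So the original task of [1, Theorem 7] is also solved exactly in $O(K\log K)$ operations.

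We next maximize the total utility $TU(x)=\sum_kU_k(x)$. To make the range of thresholds closed, let threshold $0$ denote $G(\mathcal K,0)$, the contribution-oblivious game of [1] in which everyone receives the model. At threshold $0$ we consider only the equilibrium of that game.

**Theorem 4.** *The maximum of $TU$ over all thresholds in $[0,\bar t\,]$ and all refined equilibria is attained. Every maximizer is a Nash equilibrium of the full game. A maximizer can be found by solving $K^2+2K$ concave maximization problems in one variable, each described by $O(1)$ numbers.*

The proof is in Appendix C.2. In comparison, [1] runs its removal algorithm once for every integer threshold, so the number of runs grows with the data sizes.

### 5.2 Discussion on Implementation and Limitations

The server collects the same parameters as in [1]. It announces one threshold and a recommended profile, and accepts everyone who meets the threshold.

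We keep the assumptions of [1] that data are identically distributed, reports are truthful, and non-contributors have utility zero. The threshold $t^*$ need not be an integer. The game may also have worse equilibria, such as the zero profile, and our guarantees concern the recommended one.

## 6 Performance Results

### 6.1 An Instance Without Equilibrium

The example in [1, Table 1] has $\theta=(103.41,\,9.39)$, $A_k=1$, $M_k=100$ and $t=20$. The full game has no equilibrium at this threshold. Algorithm 1 finds $m=1$ and $n=2$, with the following outcome (rounded to one decimal).

| Method | Threshold | Batchsizes | Utilities | Equilibrium of the full game |
|---|---|---|---|---|
| Remove participant 2 | 20.0 | (45.0, 0) | (166.2, 0) | No |
| Algorithm 1 | 16.4 | (28.6, 16.4) | (182.6, 2.8) | Yes |

### 6.2 CAFL Versus Other Schemes

Call $z\in\prod_k[0,M_k]$ **individually rational** if $\theta_kg(\|z\|)\ge A_kz_k$ for all $k$, and put

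$$W(z)=\sum_k\big(\theta_kg(\|z\|)-A_kz_k\big).$$

Consider any money-free mechanism that leaves all utilities nonnegative and gives nobody a model better than the jointly trained one. Its contributions form an individually rational profile $z$, and its total utility is at most $W(z)$. This benchmark therefore covers personalized thresholds and personalized model quality. Define

$$H_K=\sum_{k=1}^K\frac1k,\qquad \kappa=\frac{\max_kA_k}{\min_kA_k},\qquad \mu=\frac{\max_kM_k}{\min_kM_k},\qquad h=\sqrt{H_K\max\{H_K,\mu\}} .$$

**Theorem 5.** *For every individually rational $z$, there are a threshold in $(0,\bar t\,]$ and a strongly coalition-proof equilibrium $x^*$ of the full game with*

$$\|x^*\|\ge\frac{\|z\|}{h^2}\qquad\text{and}\qquad TU(x^*)\ge\frac{W(z)}{\kappa h}.$$

The proof is in Appendix D.1. Note that $h=H_K$ whenever $\mu\le H_K$.

**Theorem 6.** *Consider instances with $K$ participants and $\kappa=\mu=1$. Compare the best individually rational profile with the best refined equilibrium over all thresholds.*

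*(a) For the global batchsize, the supremum of the ratio is exactly $H_K^2$.*

*(b) For the total utility, the supremum of the ratio lies between $H_K-2\ln\ln K-O(1)$ and $H_K$ as $K\to\infty$.*

The proof is in Appendix D.2. We do not claim that the dependence on $\kappa$ and $\mu$ in Theorem 5 is optimal.

## 7 Related Work

**Minimum contribution rules.** The closest work is [1]. The game, the nonexistence example and the ordering by $\beta_k$ come from there. Chessa, Grossklags and Loiseau [6] and Chessa and Loiseau [7] show that a minimum contribution level can increase the supply of a public good. In their models non-contributors still enjoy the good, so the entry decision is different.

**Incentive mechanisms in FL.** Karimireddy, Guo and Jordan [2] maximize the data collected through personalized accuracy schedules. Their equilibrium existence theorem requires the delivered accuracy to be continuous in the contributions, which excludes a threshold. Hakim, Papadimitriou and Yannakakis [3] study one-for-one exchange of data between pairs of agents. Alkarmi, Chen and Liu [8] obtain social optimality using payments.

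**Game theory and pricing.** The comparison arguments of Section 3 adapt standard crowding-out reasoning for public goods [9]. Selecting the largest group willing to bear its share is the idea behind Moulin's cost-sharing mechanisms [10], and it also appears in [1, Algorithm 2]. The harmonic step in Theorem 5 and the $1/k$ valuations in Theorem 6 are the familiar single-price argument and its extremal example from revenue maximization (see, e.g., [11]). We know of no earlier version of the invariant (3) or of Theorems 1 and 2.

## 8 Conclusion

Nonexistence of equilibrium in the CAFL game of [1] can always be repaired by lowering the threshold by less than half, and no smaller allowance suffices in general. The repair bars nobody, harms nobody, and takes $O(K\log K)$ operations. It remains open whether a similar result holds when participants value each other's data differently, or when their parameters are private.

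## Appendix A: The Committed Game

Each utility is concave in the participant's own batchsize. Hence $x_k$ is a best response over $[s,M_k]$ if and only if

$$x_k>s\ \Rightarrow\ v_k'(\|x\|)\ge c_k'(x_k),\qquad x_k<M_k\ \Rightarrow\ v_k'(\|x\|)\le c_k'(x_k).\tag{7}$$

Suppose $k$ best responds in $x$ over $[s,M_k]$ and in $x'$ over $[s',M_k]$. Then

$$\|x'\|>\|x\|\quad\Rightarrow\quad x_k'\le\max\{s',x_k\}.\tag{8}$$

Otherwise (7) would give $v_k'(\|x'\|)\ge c_k'(x_k')\ge c_k'(x_k)\ge v_k'(\|x\|)$, contradicting strict concavity.

We also use four consequences of Assumption 1. For $B,y>0$ and $0<\lambda\le1$,

$$v_k(\lambda B)\ge\lambda v_k(B),\quad c_k(\lambda y)\le\lambda c_k(y),\quad v_k(B)\ge Bv_k'(B),\quad c_k(y)\le yc_k'(y).\tag{9}$$

### A.1 Proof of Proposition 1

(a) A game on a product of compact intervals has a pure equilibrium if its payoffs are continuous and concave in each player's own strategy [12, Theorem 1]. This gives existence.

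If two equilibria had $\|x'\|>\|x\|$, then (8) would give $x_k'\le x_k$ for all $k$, which is impossible.

For continuity, let $s_n\to s$ and choose an equilibrium of each $G(S,s_n)$. Every limit point is an equilibrium of $G(S,s)$, since any deviation $y\in[s,M_k]$ is the limit of the feasible deviations $\max\{y,s_n\}$. Compactness and uniqueness of the total give $B(S,s_n)\to B(S,s)$.

(b) Let $x$ and $x'$ be equilibria at $s$ and $\lambda s$, with $0<\lambda\le1$. We need $\|x'\|\ge\lambda\|x\|$. This is clear if $\|x'\|\ge\|x\|$. Otherwise (8) gives $x_k\le\max\{s,x_k'\}\le x_k'/\lambda$ for each member, and we sum over $k$.

(c) If $x_k=s$, the two conditions coincide. If $x_k>s$, put $B=B(S,s)$. By (7) and (9),

$$v_k(B)\ge Bv_k'(B)\ge x_kc_k'(x_k)\ge c_k(x_k)\ge c_k(s),$$

so both conditions hold. ∎

### A.2 Proof of Proposition 2

Modify $G(S',s')$ by restricting each $k\in S$ to $[s',x_k]$. The modified game has an equilibrium $x'$, by the existence result used above.

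Suppose $\|x'\|<\|x\|$. For $k\in S$ with $x_k>s$ we have

$$v_k'(\|x'\|)>v_k'(\|x\|)\ge c_k'(x_k)\ge c_k'(x_k'),$$

which forces $x_k'=x_k$. For $k\in S$ with $x_k=s$ we have $x_k'\ge s'$. Thus $x_k'\ge x_k-(s-s')$ throughout $S$, and

$$\|x'\|\ge\|x\|-|S|(s-s')+(|S'|-|S|)s'=\|x\|+|S'|s'-|S|s\ge\|x\| .$$

This is a contradiction, so $\|x'\|\ge\|x\|$.

It remains to lift the restriction. The only condition of (7) that could fail concerns a member $k\in S$ with $x_k'=x_k<M_k$. For such $k$ we have $v_k'(\|x'\|)\le v_k'(\|x\|)\le c_k'(x_k')$. Hence $x'$ is an equilibrium of $G(S',s')$. ∎

### A.3 Proof of Proposition 3

(a) Proposition 2 with $s'=s$ shows that $B(S,s)$ is nondecreasing in $S$. This gives both claims about enlarging $S$. If $k$ is content at $(S,s)$ and $0<\lambda\le1$, then Proposition 1(b) and (9) give

$$v_k(B(S,\lambda s))\ge\lambda v_k(B(S,s))\ge\lambda c_k(s)\ge c_k(\lambda s).$$

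(b) With $B=B(S,s)\ge s$, we have $v_k(B)\ge Bv_k'(B)\ge sc_k'(s)\ge c_k(s)$.

(c) We may assume $B(S\cup N,s)>B(S,s)$. By (8), no member of $S$ increases its batchsize. Each $j\in N$ has $v_j'(B(S\cup N,s))<c_j'(s)$, and so contributes exactly $s$ by (7). ∎

## Appendix B: The Full Game

### B.1 Proof of Proposition 4

(a) Since $B(S,s)\ge|S|s$,

$$\frac{(1-\alpha)B_0}{s}\le\Psi(S,s)\le\Psi_0=\frac{B_0}{t}-\alpha|S_0|<\frac{B_0}{t}.$$

(b) Let $\sigma=|S_0|t/|S|\le t$. Proposition 2 gives $B(S,\sigma)\ge B_0$. Since $B_0\ge|S_0|t$,

$$\frac{B(S,\sigma)}{\sigma}\ge\frac{B_0}{t}\cdot\frac{|S|}{|S_0|}\ge\frac{B_0}{t}+|S|-|S_0| .$$

Hence $\Psi(S,\sigma)\ge\Psi_0=\Psi(S,s)$, and strict monotonicity gives $s\ge\sigma$. Proposition 2 then gives $B(S,s)\ge B_0$.

(c) Put $q=s/s'\ge1$, $B'=B(S',s')$ and $\hat B=B(S,s)+|S'\setminus S|\,s$. Multiplying $\Psi(S',s')=\Psi(S,s)$ by $s$ yields

$$q\big((1-\alpha)B_0+\alpha B'\big)=(1-\alpha)B_0+\alpha\hat B .$$

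By (b) we have $B'\ge B_0\ge t$, so

$$0\le\alpha(\hat B-B')=(q-1)\big((1-\alpha)B_0+\alpha B'\big)\le(q-1)B'.$$

Concavity and (2) now give

$$v_j(\hat B)\le v_j(B')+v_j'(B')(\hat B-B')\le v_j(B')\Big(1+\frac{\alpha(\hat B-B')}{B'}\Big)\le q\,v_j(B').$$

Therefore $v_j(B')\ge c_j(s)/q\ge c_j(s')$, by (9). ∎

### B.2 Proof of Proposition 5

By Proposition 3(c), adding passive outsiders at a fixed threshold does not increase $\Psi$.

Let $\mathcal F$ be the family of pairs $(T,\sigma)$ with $T\supseteq S\cup N$ and $0<\sigma\le s$ such that

- (F1) every member of $T\setminus N$ is content;
- (F2) every outsider of $T$ is passive;
- (F3) $\Psi(T,\sigma)\le\Psi_0$.

By Proposition 3(a) and (c), $(S\cup N,s)\in\mathcal F$.

Derivatives of differentiable concave or convex functions are continuous. So by Propositions 1(a) and 4(a), the admissible $\sigma$ for each fixed $T$ form a closed subset of $[(1-\alpha)t,s]$. We may therefore choose $(S',s')\in\mathcal F$ with $s'$ smallest and, subject to that, $|S'|$ largest.

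First, every outsider $i$ has $v_i'(B(S',s'))<c_i'(s')$. If equality held, $i$ would be content by Proposition 3(b). Adding $i$ to $S'$ would then preserve (F1)–(F3), contradicting the choice of $S'$.

Second, $\Psi(S',s')=\Psi_0$. Otherwise (F2) and (F3) would both be strict, and would survive a small decrease of $s'$ by continuity. Condition (F1) would survive by Proposition 3(a). This contradicts the choice of $s'$.

Finally, $N$ is eager and $|S'\setminus S|\ge|N|$. By Proposition 4(c), all members of $N$ are content at $(S',s')$. Hence this pair is settled. ∎

### B.3 Proof of Theorem 1

Suppose first that no set is viable at $t$. Then $x=0$, and we take $t^*=t$ and $x^*=0$. By Proposition 1(c), a lone entrant gets negative utility. A deviation as in Definition 2 would produce a nonzero refined equilibrium, and there is none. All claims follow.

Now suppose that $S_0$ exists. No outsider is content at $(S_0,t)$, since adding it would give a larger viable set. By Proposition 3(b), all outsiders are passive, so $(S_0,t)$ is settled. Applying Proposition 5 fewer than $K$ times gives a settled pair $(S^*,t^*)$ with no eager set. The rest of the proof applies to any such pair. Proposition 4(a) gives $t^*>(1-\alpha)t$.

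*Property 1.* Let $S\subseteq S_0$ be the set of contributors of $x$. By Proposition 4(b), $|S^*|t^*\ge|S|t$. So Proposition 2 gives an equilibrium $x^*$ of $G(S^*,t^*)$ with Property 1. If $x=0$, take any equilibrium of that game.

*Nash equilibrium.* Members of $S^*$ best respond over $[t^*,M_k]$, and have nonnegative utility by Proposition 1(c). For an outsider $j$, the function $y\mapsto v_j(\|x^*\|+y)-c_j(y)$ is concave and nonnegative at $0$. It is negative at $t^*$, because $\{j\}$ is not eager. It is therefore negative on all of $[t^*,M_j]$, and $j$ strictly prefers to stay out.

*Property 2.* The weak inequalities follow from Property 1 and the nonnegativity of equilibrium utilities. For strictness, let $x\ne0$.

If $S^*=S$, then $S^*=S_0$, and balance forces $t^*=t$. Then $\|x\|=\|x^*\|$, so the preceding paragraph shows that $x$ is an equilibrium of the full game.

If $S^*\ne S$, then either $\|x^*\|>\|x\|$, or the totals agree and some member of $S$ contributes strictly less. In both cases a member of $S$ gains strictly.

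*Property 3.* Suppose a coalition $J$ deviates to a profile $y$ as in Definition 2. Its members have positive utility in $y$, so they all contribute. Let $N=J\setminus S^*$. We claim that

$$\|y\|\le\|x^*\|+|N|t^*.$$

This is clear if $\|y\|\le\|x^*\|$. Otherwise (8) gives $y_k\le x_k^*$ on $J\cap S^*$, while passivity and (7) give $y_j=t^*$ on $N$. This proves the claim.

If $N\neq\emptyset$, the claim and the inequalities $v_j(\|y\|)>c_j(y_j)\ge c_j(t^*)$ make $N$ eager, which is impossible. So $N=\emptyset$ and $\|y\|\le\|x^*\|$. Each $k\in J$ can then gain only if $y_k<x_k^*$. It follows that $\|x^*\|>\|y\|$, and (8) gives $x_k^*\le y_k$ for $k\in J$, a contradiction. ∎

### B.4 Proof of Theorem 2

Note that $a<1$. For $1\le k\le K$ define

$$\tau_k=\frac{b}{(1-a)K+ak}.$$

Then $k\tau_k\le b$, $\ 1/\tau_{k+1}=1/\tau_k+a/b$, and $\tau_K/\tau_1=1-a+a/K$. Since $g'(b)>ag(b)/b$ and $\tau_1\to0$ as $K\to\infty$, for all large $K$ we have

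$$g(b+s)>g(b)(1+as/b)\qquad\text{for }0<s\le\tau_1.\tag{10}$$

Set $M_k=b$ for all $k$, $\theta_1=1/g'(b)$, $\theta_k=\tau_k/g(b)$ for $k\ge2$, and $t=\tau_1$. For $k\ge2$ we have $\theta_kg'(b)<\tau_k/b\le1$. In particular, $\theta_1>\dots>\theta_K$.

Suppose that $x$ is an equilibrium at a threshold $s\in(\tau_K,\tau_1]$, and let $B=\|x\|$.

*Case $B<b$.* Participant 1 contributes, since $\theta_1g(s)>\theta_1sg'(s)\ge s$. But $x_1<M_1$ and $\theta_1g'(B)>1$, contradicting (7).

*Case $B>b$.* Here $\theta_kg'(B)<1$ for all $k$, so every contributor supplies exactly $s$. If there are $m$ contributors, then $B=ms$, and $m\ge2$ because $s\le b$. Some contributor has index $k\ge m$, and

$$\theta_kg(B)\le\tau_m\frac{g(B)}{g(b)}<\tau_m\frac Bb=\frac{m\tau_m}{b}\,s\le s .$$

This contributor prefers to leave.

*Case $B=b$.* Choose $m$ with $\tau_{m+1}<s\le\tau_m$. If participant $m+1$ contributes, its utility is at most $\tau_{m+1}-s<0$. If it does not, then by (10) entering with batchsize $s$ earns more than

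$$\tau_{m+1}\Big(1+\frac{as}{b}\Big)-s=s\,\tau_{m+1}\Big(\frac1s-\frac1{\tau_m}\Big)\ge0 .$$

Each case contradicts equilibrium. ∎

## Appendix C: Algorithms

### C.1 Proof of Theorem 3

*Formulas (4) and (5).* By (7), a profile with total $B$ is an equilibrium of $G([j],s)$ exactly when members with $\beta_k>B$ supply $M_k$ and members with $\beta_k<B$ supply $s$. The total is unique and at most one member has $\beta_k=B$. So the equilibrium is unique.

The sequence $L_i(s)$ is nondecreasing in $i$, and $\beta_i$ is decreasing. Take $i$ as in (4).

- If $i=j$ or $\beta_{i+1}\le L_i(s)$, the profile (4) has total $L_i(s)\le\beta_i$ and meets the equilibrium conditions.
- Otherwise $L_i(s)<\beta_{i+1}<L_{i+1}(s)$. Then (4) has total $\beta_{i+1}$ and $s<x^j_{i+1}(s)<M_{i+1}$, so it again meets the conditions.

The minimum in (5) is the $L$-term for indices up to $i$ and the $\beta$-term afterwards. This gives (5). Binary search evaluates it in $O(\log K)$ operations.

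*Step 2.* If a viable set has largest index $j$, then $j$ is content at $([j],t)$ by Proposition 3(a). Whenever $j$ is content, so is every $k<j$, because $r_k>r_j$. Hence $S_0=[m]$, and Step 2 also detects the case with no viable set.

As in B.3, every $k>m$ has $r_kg'(B_0)\le1$. By Proposition 4(b), all these participants are passive at every balanced pair.

*Step 3.* The pair $([m],t)$ is balanced. If $([j],s)$ is balanced and $j<K$, then $\Psi([j+1],s)\le\Psi_0$ by Proposition 3(c). So $[j+1]$ is balanced at a unique threshold, which is at most $s$. By induction, every $[j]$ with $j\ge m$ has a balanced threshold, and these thresholds are nonincreasing in $j$.

The balanced threshold of $[j]$ is the largest $s\le t$ with $\Psi([j],s)\ge\Psi_0$. For $\alpha=1/2$ this inequality reads

$$B_0+B([j],s)\ge s\,(2B_0/t+j-m).$$

By (5), it holds exactly when some $i\le j$ satisfies both

$$B_0+\beta_i\ge s\,(2B_0/t+j-m)\qquad\text{and}\qquad B_0+P_i\ge s\,(2B_0/t+i-m).$$

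The factors in parentheses are positive, since $B_0\ge mt$. So the balanced threshold is the number $s_j$ in (6).

For $s\le t$, the second inequality for $i$ implies the same inequality for $i+1$, because $M_{i+1}\ge t$. Hence the minimum of the first two terms in (6) is nondecreasing in $i$. The third term is decreasing in $i$. Binary search for their crossing gives $s_j$ in $O(\log K)$ operations.

*Steps 4 and 5.* The index $n$ exists, since $j=m$ qualifies. The pair $([n],s_n)$ is settled. Suppose a set $N$ with largest index $j$ were eager. Then $|N|\le j-n$, so Proposition 4(c) would make $j$ content at $([j],s_j)$. This contradicts the choice of $n$.

Thus B.3 applies to $([n],s_n)$. Since $G([n],s_n)$ has only one equilibrium, the same $x^*$ serves for every refined equilibrium at $t$. The algorithm uses one sort and $O(K)$ binary searches. ∎

### C.2 Proof of Theorem 4

Consider a nonzero refined equilibrium at $s>0$ whose largest contributor index is $j$. As in C.1, $[j]$ is viable at $s$. By Proposition 2, the refined equilibrium $x^j(s)$ has at least the same total utility. It therefore suffices to solve

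$$\max\ TU(x^j(s))\quad\text{subject to}\quad 1\le j\le K,\quad 0\le s\le\bar t,\quad r_j\,g(B([j],s))-s\ge0,\tag{11}$$

where only members of $[j]$ receive the model.

The maximum exists by continuity and compactness, and the pair $(K,0)$ shows that it is positive. A pair $(j,0)$ with $j<K$ is strictly worse than $(K,0)$: by Proposition 2 no member loses, and each added participant can secure positive utility at no cost. So (11) is exactly the maximum in the theorem.

A maximizing refined equilibrium at a positive threshold is nonzero. By Property 2 of Theorem 1, it must be an equilibrium of the full game. At threshold $0$ this holds by definition.

For fixed $j$, the range $[0,\bar t\,]$ is covered by the following $2j+1$ closed intervals, some possibly empty:

$$\{s:\beta_{i+1}\le L_i(s)\le\beta_i\}\quad(0\le i\le j),\qquad \{s:L_i(s)\le\beta_{i+1}\le L_{i+1}(s)\}\quad(0\le i<j).$$

For $i=j$, the left inequality in the first family is omitted. On each interval $x^j(s)$ is affine in $s$. So the objective and the constraint function in (11) are concave there. Their coefficients follow in $O(1)$ operations from prefix sums of $M_k$, $\theta_k$, $A_k$ and $A_kM_k$. The number of problems is $\sum_{j=1}^K(2j+1)=K^2+2K$. ∎

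## Appendix D: Efficiency

### D.1 Proof of Theorem 5

Let $Z=\|z\|$. If $Z=0$, apply Theorem 1 to the zero profile. Otherwise put $w_k=r_kg(Z)\ge z_k$.

By continuity there is $\ell\in(0,\max_kz_k]$ with $\sum_k\min\{w_k,\ell\}=Z$. Set $y_k=\min\{w_k,\ell\}$, which is nonincreasing in $k$. Choose $m$ to maximize $my_m$. Then $y_k\le my_m/k$ for all $k$, so

$$my_m\ge Z/H_K .$$

For $k>m$ we have $y_k<y_m\le\ell$, and hence $y_k=w_k$.

Take $t=y_m/\max\{H_K,\mu\}$. Then $t\le\bar t$, $\ t\le y_m/h$ and $mt\ge Z/h^2$. Since $h\ge1$, concavity of $\ln(1+u)$ gives $g(mt)\ge g(Z)/h$.

Let $x$ be the equilibrium of $G([m],t)$. Each member could choose batchsize $t$, so

$$U_k(x)\ge\theta_kg(mt)-A_kt\ge\frac{A_k(w_k-y_m)}{h}\ge\frac{A_k(w_k-y_k)}{h}\ge0\qquad(k\le m).$$

Thus $x$ is a refined equilibrium, and $\|x\|\ge mt\ge Z/h^2$. The terms $w_k-y_k$ vanish for $k>m$. Therefore

$$TU(x)\ge\frac{\min_kA_k}{h}\sum_{k=1}^K(w_k-y_k)=\frac{\min_kA_k}{h}\sum_{k=1}^K(w_k-z_k)\ge\frac{W(z)}{\kappa h}.$$

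The last step uses $W(z)=\sum_kA_k(w_k-z_k)$, in which all terms are nonnegative. Applying Theorem 1 to $x$ completes the proof. ∎

### D.2 Proof of Theorem 6

The upper bounds follow from Theorem 5. For the lower bounds, take $A_k=1$ and a small $\varepsilon>0$. We use two observations.

First, consider a refined equilibrium at any threshold $t\ge0$, with total $B$. Let $I$ be a set of contributors with $\theta_k=\varepsilon/k$. Then

$$\sqrt B\le\varepsilon/2\qquad\text{or}\qquad\sum_{k\in I}x_k\le\varepsilon\sqrt B.\tag{12}$$

Indeed, if some $k\in I$ exceeds the threshold, then (7) gives $1\le\varepsilon g'(B)\le\varepsilon/(2\sqrt B)$. Otherwise all members of $I$ supply $t$. If $I\ne\emptyset$, its largest index is at least $|I|$, and that member's nonnegative utility gives $t\le\varepsilon\sqrt B/|I|$.

Second, for fixed $\sigma>0$, let $Z_\sigma$ be the positive solution of $Z=\varepsilon\sigma g(Z)$. Then $g(Z_\sigma)\le\sqrt{Z_\sigma}\le\varepsilon\sigma$. Since $g(Z)/\sqrt Z\to1$ as $Z\to0$,

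$$Z_\sigma/\varepsilon^2\to\sigma^2\qquad\text{and}\qquad g(Z_\sigma)/\varepsilon\to\sigma\qquad\text{as }\varepsilon\to0 .$$

(a) Let $\theta_k=\varepsilon/k$ and $M_k=1$ for all $k$. By (12), every refined equilibrium has $B\le\varepsilon^2$.

Take $\sigma=H_K$ and $z_k=\theta_kg(Z_\sigma)$. For small $\varepsilon$ this profile is feasible and individually rational, with total $Z_\sigma$. The ratio is at least $Z_\sigma/\varepsilon^2$, which tends to $H_K^2$.

(b) Let $\theta_1=1$, $\theta_k=\varepsilon/k$ for $k\ge2$, and $M_k=\varepsilon^2/H_K$ for all $k$. By (12), every refined equilibrium satisfies $\sqrt B\le\varepsilon/2$ or $B\le\varepsilon^2/H_K+\varepsilon\sqrt B$. In both cases $\sqrt B\le\varepsilon(1+1/H_K)$, so

$$TU\le(1+\varepsilon H_K)\,\varepsilon\,(1+1/H_K).$$

Let $k_0=\lceil H_K^2\rceil$, which is less than $K$ for large $K$, and take $\sigma=H_K-H_{k_0}$. Put $z_k=\theta_kg(Z_\sigma)$ for $k>k_0$ and $z_k=0$ otherwise. For $k>k_0$ we have $z_k\le\varepsilon^2H_K/k\le M_k$. So $z$ is individually rational, has total $Z_\sigma$, and satisfies $W(z)\ge g(Z_\sigma)$.

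Letting $\varepsilon\to0$, the supremum of the ratio is at least

$$\frac{\sigma}{1+1/H_K}\ge H_K-H_{k_0}-1=H_K-2\ln\ln K-O(1).\qquad∎$$
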